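# EXACT TRAINING DYNAMICS AND SAMPLE COMPLEXITY OF DEEP NEURAL NETWORKS UNDER $L_{1,\infty}$-WEIGHT NORMALIZATION

Claude

*Autonomous unpublished manuscript*

*Abstract:* Gradient projection descent trains a deep neural network (DNN) by projecting the weights of every hidden neuron onto an $L_1$ ball after each gradient step. We determine what this algorithm computes when the number $d$ of irrelevant inputs is much larger than the sample size $n$, down to $n\asymp\log d$. For a fixed architecture and a fixed number of steps, its weights, training error and test error converge to those of an explicit dimension-free recursion. The projection tunes itself to the universal threshold of sparse regression, and the unused $L_1$ budget stores the back-propagated residual on the training set. From this recursion we obtain the best attainable test error as a function of $n/\log d$, with sharp thresholds. For binary inputs, the thresholds are mutual informations. We also show that the stored residual helps learning. A Boolean polynomial with generic coefficients is learned from $O(\log d)$ observations if and only if its monomials have full rank modulo two. This goes beyond the staircase condition that limits one-pass gradient descent.

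*Key words and phrases:* Deep neural networks, gradient projection descent, large deviations, overfitting, sample complexity, sparsity.

## 1. Introduction

Deep neural networks (DNNs) are often fitted to data with far more inputs than observations. For such problems, Wen et al. (2021) proposed bounding the $L_1$ norm of the weights entering each hidden neuron, bias included, by a constant $c$. They enforced the bound by gradient projection descent, and proved generalization bounds that depend only logarithmically on the number of inputs. In their experiments, the trained networks were sparse, found the relevant inputs, and predicted well.

Their bounds, like those of Golowich, Rakhlin and Shamir (2018) and Nakhleh and Nowak (2026), hold uniformly over a class of networks. They do not say which network the algorithm returns, whether it is sparse, or how many observations it needs.

Exact descriptions of gradient training are available when the sample size $n$ is proportional to the dimension $d$ (Celentano, Cheng and Montanari (2021); Han and Imaizumi (2025)). In that regime, Abbe, Boix-Adserà and Misiakiewicz (2022) showed that a merged-staircase condition is necessary, and generically sufficient, for one-pass training of mean-field two-layer networks on sparse Boolean targets. Guarantees for $n\ll d$ use other devices: a designed pruning stage (Vural and Erdogdu (2024)), sparse initialization with large width (Edelman et al. (2023)), or a convex reformulation (Fridovich-Keil and Pilanci (2025)). To our knowledge, neither exact dynamics nor sharp sample-size constants are known for neural network training with $n\asymp\log d$.

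We prove three results.

1. Theorem 1 gives the exact limit of gradient projection descent for DNNs of any depth, with all layers trained together, throughout the range $n\ll d\le e^{O(n)}$. It yields the limiting generalization error and proves that the first layer is sparse.
2. Theorem 2 gives the smallest test error attainable in a bounded number of steps, as a function of $n/\log d$.
3. Theorem 3 shows that, with generic tuning and $O(\log d)$ observations, the algorithm learns targets well outside the merged-staircase class.

Several ideas we use have precedents. Dandi et al. (2024) and Lee et al. (2024) discovered that reusing data lets gradient descent transform the labels when $n\gtrsim d$. Joshi, Misiakiewicz and Srebro (2024) and Troiani et al. (2025) describe what such transformations reveal. Our geometric lemma is related to the theory of random polytopes (Dyer, Füredi and McDiarmid (1992); Litvak et al. (2005)). Wang, Donhauser and Yang (2022) showed that minimum $L_1$ norm linear interpolation can fit noise at vanishing prediction cost.

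Section 2 describes the model. Section 3 presents the limit and the optimal learning curve, Section 4 treats generic tuning, and Section 5 gives examples. All proofs are in the Supplementary Material that follows Section 6.

## 2. The Model

### 2.1. The prediction problem

We observe $n$ independent copies $(x_i,z_i,y_i)$ of $(x,z,y)$. Here $x\in\mathbb R^s$ contains the relevant inputs, $z\in\mathbb R^d$ the irrelevant inputs, and $y$ is the response. The learner does not know which of the $s+d$ inputs are relevant.

(A1). The law of $(x,y)$ is fixed and compactly supported, and $\mathbb Ex=0$.

(A2). The vector $z$ is independent of $(x,y)$. Its entries are i.i.d. from a fixed symmetric sub-Gaussian law with variance one.

Let $Z$ be the $n\times d$ matrix with rows $z_i$, and let $\tilde x=(1,x)$. For $g,h\in\mathbb R^n$, put $\langle g,h\rangle_n=n^{-1}\sum_i g_ih_i$ and $\|g\|_n^2=\langle g,g\rangle_n$. We identify a function of $(x,y)$ with its vector of sample values, and write $\|g\|^2=\mathbb Eg^2$. The orthogonal projection onto a subspace $\mathcal V$ is $P_{\mathcal V}$.

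### 2.2. Sparse DNNs and gradient projection descent

The network has $k\ge1$ hidden layers of fixed widths $d_1,\dots,d_k$ and activation $\sigma$. Neuron $j$ of the first layer has preactivation
$$u_j=w_j\cdot\tilde x+v_j\cdot z,$$
so $w_j$ includes the bias. The output is $F(u;\vartheta)$, where $\vartheta$ collects the parameters of the other layers. For a loss $L$, put $\mathcal L(u,\vartheta,y)=L(F(u;\vartheta),y)$.

(A3). The activation has a bounded continuous derivative. The loss and its gradient $\nabla_1L$ in the first argument are continuous, and $|\nabla_1L(t,y)|\le C(1+|t|)$.

This covers the squared error and the cross-entropy.

Define $\mathrm{soft}(p,\theta)_a=\mathrm{sgn}(p_a)(|p_a|-\theta)_+$. The Euclidean projection $\Pi_c$ onto the $L_1$ ball of radius $c$ is soft thresholding at the least level $\theta\ge0$ that gives a point of the ball (Duchi et al. (2008)). Let $\Pi_\infty$ be the identity.

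One iteration takes a full-batch gradient step and applies $\Pi_{c_n}$ to every hidden neuron. The output layer is unconstrained. In the first layer,
$$(\hat w_j^{t+1},\hat v_j^{t+1})=\Pi_{c_n}\Big[(\hat w_j^t,\hat v_j^t)+\frac{\gamma_t}{n}\sum_{i=1}^n\hat g^t_{ji}\,(\tilde x_i,z_i)\Big],\tag{2.1}$$
where $\gamma_t>0$ and $\hat g_{ji}^t$ is $-\partial\mathcal L/\partial u_j$ at observation $i$. The other layers may have their own step sizes, possibly zero. Step sizes do not depend on $n$.

(A4). As $n\to\infty$, we have $d/n\to\infty$ and
$$\alpha_n:=\frac{\log(d/n)}n\to\alpha\in[0,\infty),\qquad c_n\to c\in(0,\infty],\qquad c_n\sqrt{2\alpha_n}\to\kappa\in[0,\infty).$$

(A5). The initialization is independent of the data. In probability, $(\hat w^0,\hat\vartheta^0)$ converges to a constant $(w^0,\vartheta^0)$, and $\|\hat v_j^0\|_2\to0$ for all $j$.

The case $\alpha>0$ means that $n\sim\alpha^{-1}\log d$ and $c<\infty$. We call the initialization *uninformed* if all entries of $w_j^0$, except possibly the bias, are zero for every $j$.

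Zero input weights are uninformed. So are i.i.d. $N(0,1/d)$ input weights $\zeta_a$ followed by projection. Indeed, $c_n=o(\sqrt d)$, and for every $R$,
$$\|\hat v_j^0\|_2^2\le Rc_n/\sqrt d+\sum_a\zeta_a^2\,1\{|\zeta_a|>R/\sqrt d\}.$$

## 3. The Learning Theory

### 3.1. The limiting dynamics

For one entry $z_1$ of $z$, define
$$\Lambda(t)=\log\mathbb Ee^{tz_1},\qquad I(\mu)=\sup_t\{t\mu-\Lambda(t)\},\qquad J(t)=I(\Lambda'(t))=t\Lambda'(t)-\Lambda(t).$$
The function $J$ is even, and increases strictly on $[0,\infty)$ from zero to a limit $\alpha_{\max}$. This limit is infinite for Gaussian or uniform inputs, and equals $\log2$ for random signs.

A bounded function $g(x,y)$ is *regular* if $\|g\|>0$ and $\alpha<\alpha_{\max}\mathbb P(g\ne0)$. For such $g$, there is a unique $\beta\ge0$ with $\mathbb EJ(\beta g)=\alpha$. Put
$$M(g)=\Lambda'(\beta g),\qquad\lambda(g)=\mathbb E[gM(g)].$$
For Gaussian inputs, $M(g)=\sqrt{2\alpha}\,g/\|g\|$ and $\lambda(g)=\sqrt{2\alpha}\,\|g\|$. For random signs, $M(g)=\tanh(\beta g)$.

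The limiting state consists of $w^t$, $\vartheta^t$, and one function $h_j^t(x,y)$ for each first-layer neuron. Starting from $h_j^0=0$, define
$$\begin{aligned}
u_j^t&=w_j^t\cdot\tilde x+h_j^t,\qquad g_j^t=-\partial_{u_j}\mathcal L(u^t,\vartheta^t,y),\\
p_j^t&=\mathrm{soft}\big(w_j^t+\gamma_t\mathbb E[g_j^t\tilde x],\ \gamma_t\lambda(g_j^t)\big),\qquad w_j^{t+1}=\Pi_c\,p_j^t,\\
h_j^{t+1}&=\begin{cases}(c-\|w_j^{t+1}\|_1)\,M(g_j^t),&\alpha>0,\\ \kappa\,g_j^t/\|g_j^t\|,&\alpha=0.\end{cases}
\end{aligned}\tag{3.1}$$
The other layers take their projected step with gradient $\mathbb E\nabla_\vartheta\mathcal L(u^t,\vartheta^t,y)$ and radius $c$.

A run of $T$ steps is *regular* if every $g_j^t$ with $t<T$ is regular. When $\alpha=0$ or $\alpha_{\max}=\infty$, this only requires that no $g_j^t$ vanish identically.

**Theorem 1.** *Assume* (A1)–(A5), *and consider a regular run of $T$ steps, with $T$ fixed. For all $t\le T$ and all $j$, the following hold, with limits in probability.*

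(a) *$\hat w_j^t\to w_j^t$, $\ \hat\vartheta^t\to\vartheta^t$, $\ \|\hat v_j^t\|_2\to0$, and $\|Z\hat v_j^t-h_j^t\|_n\to0$.*

(b) *The training error converges to $\mathbb E\mathcal L(u^t,\vartheta^t,y)$. The test error converges to $\mathbb E\mathcal L(u^t-h^t,\vartheta^t,y)$.*

(c) *Let $t\ge1$ and $\delta>0$. With probability tending to one, $\hat v_j^t$ has at most $n(d/n)^\delta$ nonzero entries. If $\|p_j^{t-1}\|_1>c$, then $\hat v_j^t=0$ with probability tending to one.*

**Remark 1.** Although the algorithm has no penalty, the relevant weights take a lasso step. For Gaussian inputs, the penalty level is $\|g\|\sqrt{2\log(d/n)/n}$. This is the universal threshold, with the automatic scale adjustment of the square-root lasso (Belloni, Chernozhukov and Wang (2011)). It arises because the irrelevant inputs compete for the $L_1$ budget.

**Remark 2.** The irrelevant weights contribute nothing on a new observation, but contribute $h_j^t(x_i,y_i)$ on training observation $i$. Thus $h^t$ accounts for the entire generalization error. If $\kappa=0$, then $h^t$ and $\lambda$ vanish, and the algorithm behaves as if it had only the relevant inputs and infinite data.

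**Remark 3.** Theorem 1 also holds for ReLU, provided that no limiting training preactivation, in any hidden layer, has an atom at zero.

### 3.2. The optimal learning curve

From now on, $y$ and the network output are scalar. Given a subspace $\mathcal V\subseteq\mathbb R^s$, let
$$\mu_a=\mathbb E[x_a\mid P_{\mathcal V}x,\,y],\qquad a=1,\dots,s.$$
Call input $a$ *detectable* if $\mathbb EI(\mu_a)>\alpha$. Call inputs $a,a'$ *tied* if $\mu_a=\pm\mu_{a'}$ almost surely, with a fixed sign.

Let $\Phi(\mathcal V)$ be the space of $w\in\mathbb R^s$ such that $w_a=0$ for undetectable inputs and $w_a=\pm w_{a'}$, with the corresponding sign, for tied inputs. Enlarging $\mathcal V$ can only remove such constraints, by Jensen's inequality and the tower property. Hence $\Phi$ is monotone, and the sequence
$$\mathcal V_0=\{0\},\qquad\mathcal V_{q+1}=\Phi(\mathcal V_q)$$
increases to a fixed point $\mathcal V_s$. Define
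$$R^*(\alpha)=\mathbb E\,\mathrm{Var}(y\mid P_{\mathcal V_s}x).$$

(B1). The law of $(x,y)$ has finite support, $s\ge1$, and $y$ is not constant.

**Theorem 2.** *Assume* (A1), (A2) *and* (A4).

(a) *For every architecture, activation, loss, uninformed initialization and choice of step sizes satisfying* (A3) *and* (A5), *the test mean squared error after a regular run of fixed length has a limit of at least $R^*(\alpha)$.*

(b) *Assume also* (B1) *and $0<\alpha<\alpha_{\max}$. For every $c$, there is a tanh network with two hidden layers and an uninformed initialization for which $2s+1$ steps on the first layer, with squared error loss, form a regular run whose test mean squared error converges to $R^*(\alpha)$.*

**Remark 4.** Suppose that all inputs are independent random signs. Then $\mathbb EI(\mu_a)$ is the mutual information between $x_a$ and $(P_{\mathcal V}x,y)$. In the absence of ties, once a set $A$ of inputs has been found, the threshold for finding $a\notin A$ is
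$$n\sim\frac{\log d}{\mathrm{MI}(x_a;\,y\mid x_A)}.$$
For empty $A$, this is the threshold for separate decoding of items in group testing (see Scarlett and Cevher (2018)).

**Remark 5.** The network in part (b) depends on $\alpha$, $c$ and the laws in (A1)–(A2). It does not depend on the data or on the positions of the relevant inputs.

## 4. The Algorithm with Generic Tuning

We now give up the sharp constant in exchange for parameters that are not designed for the target. Take one hidden layer, $F(u)=\rho_0+\sum_{j=1}^{d_1}\rho_j\tanh u_j$, and $L(t,y)=(t-y)^2/2$.

**Algorithm 1.**

1. Start from zero input weights and biases $b_j$. Keeping the output layer fixed, run $T$ steps of (2.1) with $c_n=\kappa\sqrt{n/(2\log(d/n))}$.
2. Set to zero all input weights of magnitude below $\tau$.
3. Refit the output layer by least squares on the same data.

Define subspaces of $\mathbb R^s$ by
$$\mathcal W_0=\{0\},\qquad\mathcal W_{t+1}=\big\{\mathbb E[\phi(P_{\mathcal W_t}x,y)\,x]:\ \phi\text{ bounded}\big\}.$$
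They increase to $\mathcal W=\mathcal W_s$. The space $\mathcal W_1$ is that of sliced inverse regression (Li (1991)). The iteration is an analogue of the first-order steps in the grand staircase of Troiani et al. (2025).

**Theorem 3.** *Assume* (A1), (A2) *and* (B1). *Let $d_1$ be at least the number of support points of $x$. Let $T\ge2$ satisfy $\mathcal W_{T-1}=\mathcal W$, which always holds for $T=s+1$. For Lebesgue-almost every $(\rho_0,\rho,b,\gamma_0,\dots,\gamma_{T-1},\kappa)$ with $\gamma_t>0$, $\kappa>0$ and $\|\rho\|_1^2<\mathrm{Var}(y)$, the following holds.*

*For all sufficiently small $\tau>0$ and every $\varepsilon>0$, there is a constant $K$ such that, whenever*
$$K\log d\le n\le d/K,$$
*with probability at least $1-\varepsilon$ the output of Algorithm 1 uses no irrelevant input and has test mean squared error at most $\mathbb E\,\mathrm{Var}(y\mid P_{\mathcal W}x)+\varepsilon$.*

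**Remark 6.** The width and the number of steps do not depend on $d$. The label appears as a conditioning variable in $\mathcal W_{t+1}$ because $h^t$ carries it into the activation function at the next step.

## 5. Examples

Throughout this section, all inputs are independent random signs.

### 5.1. Random labels

Let $s=0$ and let $y$ be a random sign. Use the network of Section 4 with zero biases, nonzero $\rho_j$, and $\alpha=0$. After one step, $h_j^1=\kappa\,\mathrm{sgn}(\rho_j)y$. The training mean squared error tends to $(1-\|\rho\|_1\tanh\kappa)^2$, and the test mean squared error tends to one.

The empirical correlation between the output and the labels tends to $\|\rho\|_1\tanh\kappa$. When $\log n=o(\log d)$, the Rademacher bound in Theorem 1 of Wen et al. (2021) tends to $\|\rho\|_1\kappa$. One step of their algorithm therefore attains their bound to first order in $\kappa$.

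### 5.2. Majority

Let $y=\mathrm{sgn}(x_1+x_2+x_3)$. Then $\mathbb E[x_a\mid y]=y/2$ for each $a$, and $I(1/2)=\frac34\log3-\log2$. Hence $R^*(\alpha)=0$ for $\alpha<I(1/2)$, and $R^*(\alpha)=1$ otherwise. The optimal test error drops from one to zero at $n\approx7.645\log d$.

### 5.3. Boolean polynomials

Let $y=\sum_{A\in\mathcal A}\zeta_A\prod_{a\in A}x_a$, where the sets in $\mathcal A$ cover $\{1,\dots,s\}$.

**Corollary 1.** *For almost every coefficient vector $\zeta$, the following hold.*

(a) *If the indicator vectors of the sets in $\mathcal A$ span $\mathbb F_2^s$, then Theorem 3 applies with $T=2$ and $d_1=2^s$, and gives test error at most $\varepsilon$.*

(b) *Otherwise, $R^*(\alpha)\ge\min_A\zeta_A^2>0$ for every $\alpha\ge0$.*

The merged-staircase condition asks that the monomials can be ordered so that each introduces at most one new variable. The rank condition is strictly weaker. For even $s$, it holds when $\mathcal A$ consists of all sets of size $s-1$, a family used for $s=4$ by Joshi, Misiakiewicz and Srebro (2024).

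For even $s\ge4$, this target is uncorrelated with every polynomial of degree below $s-1$. With infinite data and no irrelevant inputs, gradient descent never moves the input weights away from zero. With $d$ irrelevant inputs and $O(\log d)$ observations, two projected steps find it.

## 6. Conclusion

We have identified the limit of gradient projection descent with many irrelevant inputs. The limit describes its sparsity and generalization error, determines its optimal learning curve, and shows that overfitting can help it find relevant inputs.

The results concern fixed widths, a fixed number of steps, and independent irrelevant inputs. In particular, Theorem 2(a) does not restrict runs whose length grows with $d$. Convergence may be slow when $d/n$ is moderate, since the proof has error terms of order $1/\log(d/n)$. Long runs and correlated designs remain open.

## Supplementary Material

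We write w.h.p. for "with probability tending to one". Constants $C$ do not depend on $n$ or $\varepsilon$.

### S1. Extreme columns of the noise matrix

Fix a regular function $g$. Take the pairs $(x_i,y_i)$ from one infinite i.i.d. sequence, and condition on it. For large $n$, define $\beta_n>0$, $M_n\in\mathbb R^n$ and $\lambda_n$ by
$$\frac1n\sum_iJ(\beta_ng_i)=\alpha_n,\qquad M_{n,i}=\Lambda'(\beta_ng_i),\qquad\lambda_n=\langle g,M_n\rangle_n.$$

If $\alpha>0$, the law of large numbers and monotonicity give $\beta_n\to\beta$. Hence $\lambda_n\to\lambda(g)$ and $\|M_n-M(g)\|_n\to0$.

If $\alpha=0$, the expansions $J(t)\sim t^2/2$ and $\Lambda'(t)\sim t$ give $\beta_n\sim\sqrt{2\alpha_n}/\|g\|$. Hence $\lambda_n\to0$ and $\big\|c_nM_n-\kappa g/\|g\|\big\|_n\to0$.

In both cases,
$$\beta_n\asymp\lambda_n\asymp\|M_n\|_n\asymp\sqrt{\alpha_n},\qquad n\alpha_n\to\infty,\qquad c_n\sqrt{\alpha_n}=O(1).\tag{S.1}$$
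Let $Z_a$ be column $a$ of $Z$, and put $\xi_a=\langle g,Z_a\rangle_n$.

**Lemma 1.** *Fix $\varepsilon\in(0,1)$.*

(a) *$\sum_a(|\xi_a|-\lambda_n)_+^2\to0$ in probability.*

(b) *W.h.p., at least $n$ indices satisfy $\xi_a\ge(1-\varepsilon)\lambda_n$.*

(c) *W.h.p., all $v\in\mathbb R^d$ satisfy $\|Zv\|_n\le C(\|v\|_2+\sqrt{\alpha_n}\|v\|_1)$.*

(d) *W.h.p., all $v$ with $\mathrm{sgn}(v_a)\xi_a\ge(1-\varepsilon)\lambda_n$ on their support satisfy*
$$\big\|Zv-\|v\|_1M_n\big\|_n\le C\big(\|v\|_2+\sqrt{\varepsilon\alpha_n}\,\|v\|_1\big).$$

*Proof.* Let $P$ be the law of one column. Let $Q$ be obtained by exponentially tilting entry $i$ with parameter $\beta_ng_i$. Under $Q$, the entries are independent with mean vector $M_n$. Since $e^{-n\alpha_n}=n/d$,
$$\frac{dP}{dQ}=\frac nd\exp\{-n\beta_n(\xi-\lambda_n)\}.\tag{S.2}$$

(a) By (S.2), $P(\xi>\lambda_n+t)\le(n/d)e^{-n\beta_nt}$. By symmetry, the expected sum is at most $4/(n\beta_n^2)$, which tends to zero.

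(b) Tilt instead with $\beta'=(1-\delta)\beta_n$, and let $\lambda',\alpha'$ be the resulting values of $\lambda_n,\alpha_n$. We have $J'(t)=t\Lambda''(t)$, and $\Lambda''$ is bounded above and away from zero on compact sets. Thus a small fixed $\delta>0$ gives
$$\lambda'\ge(1-\varepsilon/2)\lambda_n,\qquad\alpha'\le(1-\delta')\alpha_n$$
for some fixed $\delta'>0$.

Under this tilt, Chebyshev's inequality gives $|\xi-\lambda'|\le C/\sqrt n=o(\lambda_n)$ with probability at least $1/2$. Changing measure back,
$$d\,P\{\xi\ge(1-\varepsilon)\lambda_n\}\ge\frac d2e^{-n\alpha'-C\sqrt n\beta_n}\ge\frac n2e^{\delta'n\alpha_n-C\sqrt{n\alpha_n}}.$$
The count in (b) is binomial, and its mean divided by $n$ tends to infinity. This proves (b).

For (c) and (d), we use the following standard bound (Vershynin (2018, Theorem 4.4.5)). Consider an $n\times q$ matrix, $q\le n$, with independent, centered, uniformly sub-Gaussian entries. For every $A$ there is a $C$ such that its operator norm exceeds $C\sqrt n$ with probability at most $e^{-An}$.

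(c) Let $q=\lceil1/\alpha_n\rceil$, so $q\le n$ eventually. The number of sets of $q$ columns is at most
$$(ed/q)^q=(en/q)^qe^{qn\alpha_n}\le e^{Cn}.$$
Thus, w.h.p., every such submatrix has norm at most $C\sqrt n$. Sort the entries of $v$ by decreasing magnitude and split them into blocks of size $q$. The Euclidean norms of the blocks sum to at most $\|v\|_2+\|v\|_1/\sqrt q$. This proves (c).

(d) The centered entries are uniformly sub-Gaussian under $Q$. Indeed, for bounded $t$ and all $r$,
$$\Lambda(t+r)-\Lambda(t)-r\Lambda'(t)\le Cr^2.$$
This follows from the bound on $\Lambda''$ when $|r|\le1$, and from sub-Gaussianity otherwise.

Let $q=\lceil1/(\varepsilon\alpha_n)\rceil$, so $q\le n$ eventually. Choose $q'\le q$ distinct columns and a sign for each. Consider the event that every signed column has inner product at least $(1-\varepsilon)\lambda_n$ with $g$, and that the matrix with columns $\pm Z_a-M_n$ has norm above $C\sqrt n$. By symmetry and (S.2), its probability is at most
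$$\big[(n/d)e^{\varepsilon n\beta_n\lambda_n}\big]^{q'}e^{-An}.$$
There are at most $(2ed/q')^{q'}$ choices. Moreover, $(2en/q')^{q'}\le(2e)^n$, and $q\varepsilon\beta_n\lambda_n$ is bounded independently of $\varepsilon$. A union bound over all $q'\le q$ therefore succeeds for some $A$ independent of $\varepsilon$. Finally,
$$Zv-\|v\|_1M_n=\sum_a|v_a|\{\mathrm{sgn}(v_a)Z_a-M_n\},$$
and the block decomposition used in (c) completes the proof. ∎

### S2. Proof of Theorem 1

In the next lemma, the current weights and gradient may depend on $Z$ in any way. This is what allows the data to be reused.

**Lemma 2.** *Let $g$ be regular. Suppose that $\hat w\to w$, $\|\hat v\|_2\to0$ and $\|\hat g-g\|_n\to0$ in probability. Let $(\hat w^+,\hat v^+)$ be given by* (2.1), *and $(p,w^+,h^+)$ by* (3.1), *with step size $\gamma>0$. Then, in probability,*
$$\hat w^+\to w^+,\qquad\|\hat v^+\|_2\to0,\qquad\|Z\hat v^+-h^+\|_n\to0.$$
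*Moreover, $\hat v^+$ has the sparsity properties in Theorem* 1(c).

*Proof.* **Step 1: a variational description.** Put $\hat\omega=\hat w+\gamma n^{-1}\sum_i\hat g_i\tilde x_i$. Then $\hat\omega\to w+\gamma\mathbb E[g\tilde x]$. The projection minimizes
$$\mathcal E(w',v')=\tfrac12\|w'-\hat\omega\|_2^2+\tfrac12\|v'-\hat v\|_2^2-\gamma\langle\hat g,Zv'\rangle_n$$
subject to $\|w'\|_1+\|v'\|_1\le c_n$. Define
$$\varphi(w')=\tfrac12\|w'-\hat\omega\|_2^2-\gamma\lambda_n(c_n-\|w'\|_1).$$
This function is 1-strongly convex. Its minimizer over $\|w'\|_1\le c_n$ is $w^*=\Pi_{c_n}\mathrm{soft}(\hat\omega,\gamma\lambda_n)$, and $w^*\to w^+$.

**Step 2: an upper bound.** Let $v^*$ spread the mass $c_n-\|w^*\|_1$ equally over $n$ indices from Lemma 1(b). Then $\|v^*\|_2^2\le c_n^2/n\to0$, and $\|Zv^*\|_n\le C$ by Lemma 1(c). Hence
$$\mathcal E(w^*,v^*)\le\varphi(w^*)+C\varepsilon+o_P(1).$$
Since $\varepsilon$ is arbitrary,
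$$\mathcal E(\hat w^+,\hat v^+)\le\varphi(w^*)+o_P(1).\tag{S.3}$$

**Step 3: a lower bound.** Put $D(v')=\sum_a|v_a'|\,(\lambda_n-\mathrm{sgn}(v_a')\xi_a)_+$. Use Lemma 1(c) to replace $\hat g$ by $g$, and then Lemma 1(a) with the Cauchy–Schwarz inequality. Uniformly over feasible $v'$, this gives
$$\langle\hat g,Zv'\rangle_n\le\lambda_n\|v'\|_1-D(v')+o_P(1)(1+\|v'\|_2).$$
Consequently, uniformly over the feasible set,
$$\begin{aligned}\mathcal E(w',v')\ge{}&\varphi(w^*)-o_P(1)+\tfrac12\|w'-w^*\|_2^2+\tfrac14\|v'\|_2^2\\&+\gamma D(v')+\gamma\lambda_n(c_n-\|w'\|_1-\|v'\|_1).\end{aligned}$$
The last four terms are nonnegative. By (S.3), each tends to zero at $(\hat w^+,\hat v^+)$. In particular, $\hat w^+\to w^+$ and $\|\hat v^+\|_2\to0$.

**Step 4: the values on the training set.** Write $\hat v^+=v^{\rm in}+v^{\rm out}$, where $v^{\rm in}$ keeps the entries with $\mathrm{sgn}(\hat v_a^+)\xi_a\ge(1-\varepsilon)\lambda_n$. Then
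$$\varepsilon\lambda_n\|v^{\rm out}\|_1\le D(\hat v^+)\to0.$$
Lemma 1(c) gives $\|Zv^{\rm out}\|_n\to0$. Step 3 also gives
$$\sqrt{\alpha_n}\,\big(c_n-\|\hat w^+\|_1-\|v^{\rm in}\|_1\big)\to0.$$
Applying Lemma 1(d) to $v^{\rm in}$ and using (S.1),
$$\big\|Z\hat v^+-(c_n-\|\hat w^+\|_1)M_n\big\|_n\le C\sqrt\varepsilon+o_P(1).$$
Let $\varepsilon\to0$. The limits at the start of Section S1 give $\|Z\hat v^+-h^+\|_n\to0$.

**Step 5: sparsity.** Let $\hat\theta$ be the threshold of the projection. Then
$$\hat v_a^+=\mathrm{soft}(\gamma\xi_a+e_a,\hat\theta),\qquad e_a=\hat v_a+\gamma\langle\hat g-g,Z_a\rangle_n.$$
Fix $\varepsilon<1/4$, and let $E=\{a:|e_a|>\varepsilon\gamma\lambda_n\}$. Apply Lemma 1(c) to the vector of signs of $e$ on $E$. This gives
$$\varepsilon\gamma\lambda_n|E|\le o_P(1)\big(\sqrt{|E|}+\sqrt{\alpha_n}\,|E|\big),$$
so $|E|=o_P(1/\alpha_n)=o_P(n)$.

If $\hat\theta\le(1-3\varepsilon)\gamma\lambda_n$, Lemma 1(b) yields at least $n/2$ entries of $\hat v^+$ of magnitude at least $\varepsilon\gamma\lambda_n$. This is incompatible with $\|\hat v^+\|_2\to0$, because $n\lambda_n^2\to\infty$.

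Thus, w.h.p., every nonzero entry outside $E$ has $|\xi_a|\ge(1-4\varepsilon)\lambda_n$. By (S.2), the expected number of such indices is at most $2n(d/n)^{C\varepsilon}$. Markov's inequality, with $C\varepsilon<\delta$, proves the first sparsity claim.

If $\|p\|_1>c$, feasibility forces $\hat\theta$ to exceed $\gamma\lambda(g)$ by a fixed positive amount w.h.p. Lemma 1(a) and (c) give $\max_a|\gamma\xi_a+e_a|\le\gamma\lambda_n+o_P(1)$. Hence $\hat v^+=0$ w.h.p. ∎

*Proof of Theorem 1.* Part (a) holds at $t=0$, because $\mathbb E[\|Z\hat v_j^0\|_n^2\mid\hat v_j^0]=\|\hat v_j^0\|_2^2$. Suppose it holds at time $t$. The training preactivations then converge in $\|\cdot\|_n$ to $u^t$, which is bounded by induction.

Let $\Psi(u,\vartheta,y)$ be continuous and of growth $O(1+|u|^r)$, locally uniformly in $\vartheta$. Uniform continuity on compact sets gives, for each $\varepsilon>0$, a constant $C_\varepsilon$ such that
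$$|\Psi(u',\vartheta',y)-\Psi(u^t,\vartheta^t,y)|\le\varepsilon+C_\varepsilon|u'-u^t|^r\tag{S.4}$$
for all $u'$ and all $\vartheta'$ sufficiently close to $\vartheta^t$. By (A3), this applies to $\nabla_u\mathcal L$ with $r=1$, and to $\mathcal L$ and $\nabla_\vartheta\mathcal L$ with $r=2$.

It follows that $\|\hat g_j^t-g_j^t\|_n\to0$. With the law of large numbers, it also follows that the training error and the gradients of the other layers converge to the stated expectations. The projection is continuous in its argument and radius, so $\hat\vartheta^{t+1}\to\vartheta^{t+1}$. Lemma 2 gives the rest of (a), and (c), at time $t+1$.

On a new observation, $\hat v_j^t\cdot z$ has mean square $\|\hat v_j^t\|_2^2\to0$. The test preactivations therefore converge in mean square to $u^t-h^t$, and the output converges in mean square to $F(u^t-h^t;\vartheta^t)$. Applying (S.4) around $u^t-h^t$ completes (b).

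For Remark 3, discard a set of $(x,y)$ of arbitrarily small probability so that all limiting training preactivations are bounded away from zero. Inequality (S.4) holds on the remainder. On the discarded set, its left side is at most $C(1+|u'-u^t|^r)$. The same limits follow. ∎

### S3. Proof of Theorem 2

Write $P_q=P_{\mathcal V_q}$.

**Part (a).** We show by induction that the input weights in $w_j^t$ lie in $\mathcal V_s$, and that $h_j^t$ is a function of $(P_sx,y)$. Both statements hold at $t=0$.

Given them at time $t$, the function $g=g_j^t$ depends only on $(P_sx,y)$, and so does $h_j^{t+1}$. Also $\mathbb E[gx_a]=\mathbb E[g\mu_a]$, where $\mu_a$ is computed from $\mathcal V_s$.

Let $a$ be undetectable. If $\alpha=0$, then $\mu_a=0$. If $\alpha>0$, Fenchel's inequality gives
$$\beta\,|\mathbb E[g\mu_a]|\le\mathbb E\Lambda(\beta g)+\mathbb EI(\mu_a)\le\mathbb E\Lambda(\beta g)+\alpha=\beta\lambda(g).$$
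In either case, coordinate $a$ remains zero. Tied coordinates remain equal up to the prescribed sign, because soft thresholding is odd. Thus the new input weights lie in $\Phi(\mathcal V_s)=\mathcal V_s$.

The limiting test output is therefore a function of $P_sx$, and its mean squared error is at least $R^*(\alpha)$.

**Part (b).** We prescribe the functions $g_j^t$, and then construct a network that produces them. Every nowhere-zero function is regular, since $\alpha<\alpha_{\max}$. Note that $M$ is invariant under positive scaling and $\lambda$ is positively homogeneous.

*Step 1: vectors that span $\mathcal V_q$.* Fix $q\in\{1,\dots,s\}$, and compute $\mu_a$ from $\mathcal V_{q-1}$. Let $a$ be detectable. By the definition of $I$ and finiteness of the support, some function $\psi$ of $(P_{q-1}x,y)$ satisfies
$$\mathbb E[\psi\mu_a]>\alpha+\mathbb E\Lambda(\psi).$$
After a small perturbation, $\psi$ is nowhere zero, and $|\mathbb E[\psi\mu_{a'}]|\ne|\mathbb E[\psi\mu_a]|$ unless $a'$ is tied to $a$. Fenchel's inequality gives
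$$\lambda(\psi)\le\mathbb E\Lambda(\psi)+\mathbb EI(M(\psi))=\mathbb E\Lambda(\psi)+\alpha<\mathbb E[\psi x_a].$$

Consider the piecewise linear curve $\theta\mapsto\mathrm{soft}(\mathbb E[\psi x],\theta)$ for $\theta>\lambda(\psi)$. At $\theta=\mathbb E[\psi x_a]$, its derivative jumps by the signed indicator of the inputs tied to $a$. These signed indicators span $\mathcal V_q$. We can therefore choose nowhere-zero functions $\psi_{qj}$ of $(P_{q-1}x,y)$ and levels $\theta_{qj}>\lambda(\psi_{qj})$, for $j=1,\dots,s$, such that the span of
$$\Delta_{qj}=\mathrm{soft}(\mathbb E[\psi_{qj}x],\theta_{qj})$$
contains $\mathcal V_q$.

*Step 2: recording the time and the label.* Fix $y_0<\min y$, and let $r=y-y_0>0$. Put $\phi_0=r$. There are positive functions $\phi_1,\dots,\phi_{2s-1}$ of $y$ such that the positive numbers $M(\phi_t)(y)$ are distinct over all pairs $(t,y)$.

To obtain them, choose the values $J(\phi_t(y))$ near $\alpha$, with mean $\alpha$, distinct from one another and from all earlier values of $I(M(\phi_{t'})(y))$. This is possible because $y$ takes at least two values. For these functions, $\beta=1$.

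*Step 3: the prescribed run.* Use first-layer neurons $j=0,\dots,s$, with zero input weights, biases $-c/2$, and $\gamma_t=1$. For small $\eta>0$, prescribe $g_j^0=\eta^{s+1}r$ for all $j$. For neuron 0, prescribe
$$g_0^t=\eta^{s+1}\phi_t\quad(1\le t<2s),\qquad g_0^{2s}=\eta.$$
For $1\le j,q\le s$, prescribe
$$g_j^{2q-1}=\eta^{s+1-q}\psi_{qj},\qquad g_j^{2q}=\eta^{s+1-q}\,\frac{\theta_{qj}-\lambda(\psi_{qj})}{\lambda(1)}.$$
Insert these functions into the last two lines of (3.1). All weights move by $O(\eta)$, so $\Pi_c$ acts as the identity.

Since $\mathbb Ex=0$, a constant $g$ only soft-thresholds the input weights. Thus, at time $2q+1$, neuron $j\ge1$ has input weights
$$\eta^{s+1-q}\{\Delta_{qj}+O(\eta)\},$$
and $h_j^{2q+1}$ is constant. The support is finite, so for small $\eta$ both $u^{2q+1}$ and $u^{2q+1}-h^{2q+1}$ determine $P_qx$.

For neuron 0, we have $u_0^0=-c/2$ and
$$u_0^t=-\frac c2+\frac c2M(\phi_{t-1})(y)+O(\eta),\qquad1\le t\le2s.$$
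Its final test preactivation is $-c/2+\eta(1+\lambda(1))+O(\eta^2)$.

Fix a sufficiently small $\eta$. The finite sets of values of $u^0,\dots,u^{2s}$ and of the final test preactivation vector are then pairwise disjoint. For $1\le t\le2s$, the point $u^t$ determines $y$. It follows that $g^t/r$ is a well-defined function of the point $u^t$, for $0\le t\le2s$.

*Step 4: the network.* Require $F=y_0$ and $\nabla F=g^t/r$ at the points $u^t$, $0\le t\le2s$. Require $F=\mathbb E[y\mid P_sx]$ at the final test points. By Step 3, these finitely many requirements are consistent.

They can be met by a linear combination of functions $\tanh(b+w\cdot\tanh u)$ with $|b|+\|w\|_1<c$. To see this, use the coordinates $\chi=\tanh u$. Suppose that a linear combination of values and first derivatives at finitely many distinct points annihilates all these functions. By analyticity, it does so for all $(b,w)$. Differentiating at $w=0$ shows that it annihilates every polynomial in $\chi$, since no derivative of tanh vanishes identically. By polynomial Hermite interpolation, the combination is zero.

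Take this $F$ as the second hidden layer and the output layer, and give both step size zero. For the loss $(F-y)^2/2$, we have $-\nabla_u\mathcal L=(y-F)\nabla F$. By induction, (3.1) reproduces the prescribed run, which is regular. Theorem 1 gives the limiting test mean squared error $R^*(\alpha)$. ∎

### S4. Proofs of Theorem 3 and Corollary 1

We use a classical argument about poles (compare Fefferman (1994)). The functions $\delta\mapsto\mathrm{sech}^2(A+\delta B)$, for finitely many distinct real pairs $(A,B)$ with $B>0$, are linearly independent. Indeed, in a nontrivial relation, choose a term with the largest $B$. Its pole at $(-A+i\pi/2)/B$ is shared by no other term.

*Proof of Theorem 3.* **Step 1: reduction to one parameter value.** Consider (3.1) with $\alpha=0$, $c=\infty$ and $\kappa>0$. Because tanh is odd, we may assume that all $\rho_j>0$. The condition $\|\rho\|_1^2<\mathrm{Var}(y)$ implies $\|y-F(u^t)\|>0$, so the run is regular. The weights are real-analytic functions of the parameters on a convex open set.

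By induction, the input weights lie in $\mathcal W$ and $h^t$ is a function of $(P_{\mathcal W}x,y)$. Let $x^{(1)},\dots,x^{(N)}$ be support points representing the distinct values of $P_{\mathcal W}x$. Define
$$\mathcal D=\det\big[1-\tanh(w_j^{T}\cdot\tilde x^{(i)})\big]_{i,j\le N}.$$
If $\mathcal D\ne0$, some output layer represents $\mathbb E[y\mid P_{\mathcal W}x]$ exactly. We show that $\mathcal D$ is not identically zero. Analyticity then makes it nonzero almost everywhere.

Set all $b_j=0$. Replace $(\rho,\gamma)$ by $(\eta\rho,\gamma/\eta)$, and let $\eta\to0$. The neurons decouple. With $r=y-\rho_0$ and $\delta_t=\rho_j\gamma_t$, neuron $j$ follows
$$G^t=r\,\mathrm{sech}^2(w^t\cdot\tilde x+h^t),\qquad w^{t+1}=w^t+\delta_t\mathbb E[G^t\tilde x],\qquad h^{t+1}=\kappa\frac{G^t}{\|G^t\|}.$$
By continuity, it suffices to make $\mathcal D$ nonzero for this system.

**Step 2: separating the support points.** Define
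$$A^t(x,y)=w^t\cdot\tilde x+h^{t+1}(x,y),\qquad B^t(x')=\mathbb E[G^t\tilde x]\cdot\tilde x'.$$
Both depend only on the steps before $\delta_t$, and
$$G^{t+1}=r\,\mathrm{sech}^2(A^t+\delta_tB^t).$$

Choose $-\rho_0$ so large that $r>0$ and $\mathbb Er+\mathbb E[yx]\cdot x'>0$ at every support point $x'$. When all $\delta_t=0$, the function $h^{t+1}$ depends only on $y$ and equals $\kappa r/\|r\|+o(\kappa)$ as $\kappa\to0$. Fix a small $\kappa$. For all sufficiently small $\delta_0,\dots,\delta_{T-2}$ and all $t<T$, we then have $B^t>0$, and $A^t$ determines $y$ on the support.

We claim that, for almost all such steps, $B^t(x)$ determines $P_{\mathcal W_t}x$. This is trivial for $t=0$. Suppose it holds at $t$, so that $(A^t,B^t)$ determines $(P_{\mathcal W_t}x,y)$.

Let $e$ be a difference of two support points of $x$, and suppose that $\mathbb E[G^{t+1}x]\cdot e$ vanishes for all $\delta_t$. The linear independence above gives
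$$\mathbb E[r\,(x\cdot e)\mid A^t,B^t]=0.$$
Since $r$ is positive and determined by $A^t$, we obtain $\mathbb E[x\cdot e\mid P_{\mathcal W_t}x,y]=0$. Thus $e\perp\mathcal W_{t+1}$.

For each of the finitely many other differences $e$, the function $\delta_t\mapsto\mathbb E[G^{t+1}x]\cdot e$ is analytic and not identically zero. This proves the claim at $t+1$.

**Step 3: the determinant.** By polar coordinates, we can fix $(\gamma_0,\dots,\gamma_{T-2})$ so that the claim holds for almost every small $\rho_j>0$. For such $\rho_j$, the numbers
$$B_{ji}=B_j^{T-1}(x^{(i)}),\qquad i=1,\dots,N,$$
are positive and distinct. They are bounded by a constant $\bar B$, because $|G^t|\le r$.

Choose $\rho_1,\dots,\rho_N$ successively, decreasing so fast that
$$\bar B\sum_{j<j'\le N}\rho_{j'}<\rho_j\min_{i\ne i'}|B_{ji}-B_{ji'}|\qquad(j<N).$$
Then $\sum_j\rho_jB_{j,\pi(j)}$ has a unique minimizing permutation $\pi$, in which each neuron in turn takes its smallest remaining entry.

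The final preactivations are $w_j^{T-1}\cdot\tilde x^{(i)}+\gamma_{T-1}\rho_jB_{ji}$. Let $\gamma_{T-1}\to\infty$. Since $1-\tanh u\sim2e^{-2u}$, the term of the minimizing permutation dominates the expansion of $\mathcal D$. Hence $\mathcal D\ne0$ for large $\gamma_{T-1}$.

**Step 4: finite samples.** Fix parameters of the original system with $\mathcal D\ne0$. Take $\tau$ below the magnitude of every nonzero limiting input weight. Consider any sequence with $n/\log d\to\infty$ and $d/n\to\infty$.

By Theorem 1, pruning removes all irrelevant weights w.h.p., and the remaining weights converge to $w^T$. A fixed output layer therefore has training mean squared error tending to $\mathbb E\,\mathrm{Var}(y\mid P_{\mathcal W}x)$. Least squares does at least as well.

The fitted function depends only on $x$, and its empirical norm is at most $\|y\|_n$. It is thus bounded on the finite support w.h.p., so its training and test errors differ by $o_P(1)$.

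The conclusion therefore holds with probability tending to one along every such sequence. If no constant $K$ worked, counterexamples for $K=2,3,\dots$ would form such a sequence, a contradiction. ∎

*Proof of Corollary 1.* If the rank is $s$, any two distinct points of the cube are separated by a monomial in $\mathcal A$. For $\zeta$ outside finitely many hyperplanes, $y$ therefore determines $x$. Hence $\mathcal W_1=\mathbb R^s$, which proves (a).

Otherwise, some nonempty set $D$ meets every $A\in\mathcal A$ in an even number of elements. Flipping the inputs in $D$ preserves the law of $x$, the label, and the other inputs. Thus $\mathbb E[x_a\mid x_{D^c},y]=0$ for $a\in D$.

The space $\mathcal U=\{w:w_D=0\}$ therefore satisfies $\Phi(\mathcal U)\subseteq\mathcal U$. Monotonicity gives $\mathcal V_s\subseteq\mathcal U$, and so
$$R^*(\alpha)\ge\mathbb E\,\mathrm{Var}(y\mid x_{D^c})=\sum_{A:\,A\cap D\ne\emptyset}\zeta_A^2.$$
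The sum is nonempty because $\mathcal A$ covers $\{1,\dots,s\}$. ∎
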